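# Dendritic trafficking: structural plasticity can remove the gain limit of synaptic scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic scaling acts through slow cargo transport, so a high feedback gain can produce oscillations. In the model of Aljaberi, O'Leary and Forni, scaling is coupled to dendritic growth, and the available stability theorem requires a small gain. We show that growth can remove this requirement. We assume a common translation rate, nonnegative cargo production, a weakly leaky integrator and slow growth. Under an explicit condition that does not involve the gain, the equilibrium is locally exponentially stable at every gain. Under a stronger condition of the same form, and an affine bound on the growth law that every concave law satisfies, it is globally exponentially stable at every gain on an invariant set of physical states. Without the affine bound, oscillations can persist.

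## I. INTRODUCTION

A neuron can correct its average activity by changing its supply of ion channels (synaptic scaling [2]) or by changing its size (structural plasticity [3]). Both corrections take effect through cargo that travels along crowded dendrites. The resulting lag can turn aggressive regulation into oscillation [4].

Aljaberi, O'Leary and Forni [1] combined the two mechanisms in one closed loop. Their Theorem 4.1 asserts global exponential stability when the scaling gain is small enough and growth is slow enough. The gain allowed by their argument vanishes with the leak of the integrator. Their simulations suggest more: growth suppresses oscillations at a gain that a neuron of fixed size does not tolerate.

A later theorem for linear transport [5] again needs a small gain. So do the general results on low-gain integral control and singular perturbation of contracting systems [6], [7], [8]. Cannon and Miller [9] studied two homeostatic mechanisms acting on a firing rate. They identified wind-up and the curvature of the feedback laws as decisive, and both reappear below. Their model has no transport, and both of their controllers are slow.

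We prove stability at *every* scaling gain, assuming a common translation rate, a small leak and slow growth. The thresholds are explicit, and they depend neither on the gain nor on the transport rates. Local stability holds for any growth law with positive slope. Global stability, for rectified production and physical initial states, needs an affine bound on the growth law, and we show that this bound cannot be dropped. On the same states we recover the small-gain theorem of [1]. For a common translation rate, its gain threshold becomes independent of the leak.

Sections II and III describe the model, and Section IV states and discusses the results. The proofs are in the appendices.

## II. SYNAPTIC SCALING

### A. Cargo trafficking

Let $m_0$ be the cargo in the soma. Let $m_1,\dots,m_n$ be the cargo in dendritic compartments of capacity $c$, and put $x_i=m_i/c$. Transport obeys

$$
\begin{aligned}
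\dot m_0&=u^+-m_0(c-m_1)-\omega_m m_0,\\
\dot m_1&=m_0(c-m_1)+F_1(x)-\omega_m m_1,\\
\dot m_i&=F_i(x)-\omega_m m_i\qquad(i\ge2),
\end{aligned}\tag{1}
$$

where

$$F_i(x)=\sum_{j\ne i}\big[v_{ji}x_j(1-x_i)-v_{ij}x_i(1-x_j)\big],\qquad v_{ij}\ge0 .$$

The chain of [1] has $v_{i,i+1}=v_f$, $v_{i+1,i}=v_b$ and no other links. We also allow branched dendrites.

Production is $u^+=\max\{u,0\}$, whereas [1] uses $u$. The two agree whenever production is nonnegative. Without rectification, concentrations can become negative.

### B. Ion channels and calcium

Channels are synthesized according to

$$\dot g_i=s_im_i-\omega_g g_i,\qquad y=\frac1n\sum_{i=1}^n g_i ,\tag{2}$$

and the calcium concentration is $h(y)$. In [1],

$$h(y)=\frac{\alpha}{1+\exp(-V/\beta)},\qquad V=\frac{yE_g+g_{leak}E_{leak}}{y+g_{leak}} .$$

We take $s_i\ge0$ and write $s=\max_i s_i>0$ and $\gamma=s/(n\omega_g)$.

### C. Cargo regulation

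For a calcium target $T$, production is set by the leaky integrator

$$\dot u=k_ue-\omega_uu,\qquad e=T-h(y).\tag{3}$$

The gain $k_u$ is nonnegative. All degradation rates are positive.

## III. STRUCTURAL PLASTICITY

The length $L$ determines the capacity and follows the same error:

$$\tau\dot L=\phi(e)-\omega_LL,\qquad c=L/n .\tag{4}$$

**Assumption 1.** The function $h$ is $C^1$, bounded and strictly increasing on $[0,\infty)$, with $H=\sup h'<\infty$ and $h(0)<T$. The function $\phi$ is $C^1$, with $\phi(0)=0$ and $\phi'>0$.

This covers the function $h$ above when $E_g>E_{leak}$ and $\alpha,\beta,g_{leak}>0$. It also covers the growth law $\phi(e)=\tanh(e/(2\eta))$ of [1]. The condition $h(0)<T$ is necessary for an equilibrium with $L>0$ and $y\ge0$. Define

$$R=\sup_{y\ge0}|T-h(y)|,\qquad \kappa=\max_{|e|\le R}\phi'(e),\qquad \Gamma=H\gamma\Big(\frac1{\omega_m}+\frac1{\omega_g}\Big),$$

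$$L_T=\sup\{L>0:h(\gamma L)<T\}\in(0,\infty],\qquad \tau_0=\frac{\omega_L+2\kappa R/L_T}{\min\{\omega_m,\omega_g/2\}} .$$

Thus $L_T$ is the length at which a completely filled dendrite just reaches the target.

Any global statement needs a restriction on the initial state. If $e(0)<0$, a nonnegative solution keeps $e$ negative for a time independent of $L(0)$. A small $L(0)$ is then driven to zero, where (1) is singular. We therefore take $z=(m,g,u,L)$ in

$$\mathcal X=\Big\{L>0,\ u\in\mathbb R,\ m_0\ge0,\ 0\le m_i\le c,\ 0\le g_i\le\frac{2s_ic}{\omega_g}\ \ (i\ge1)\Big\}.\tag{5}$$

The bound on $g_i$ is twice the level sustained by a full compartment. An equilibrium $z^*$ is *globally exponentially stable on $\mathcal X$* if there are $C,\lambda>0$ such that

$$|z(t)-z^*|\le C\exp(-\lambda t)\,|z(0)-z^*|\quad\text{for all }z(0)\in\mathcal X,\ t\ge0.$$

These constants may depend on all parameters, including $k_u$.

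**Assumption 2.** There are $0\le b<\omega_LL_T$ and $\kappa_0>0$ such that $\phi(e)\le b+\kappa_0e$ on the range of $T-h$.

In words, an error with zero mean cannot sustain the length $L_T$. Every concave $\phi$ satisfies Assumption 2 with $b=0$.

Finally, fix $0<\ell<L_T$ and $\delta>0$ such that

$$\phi(4\delta)\le\omega_L\ell,\qquad T-h(\gamma\ell)\ge6\delta .\tag{6}$$

When Assumption 2 is used, we also require $b+4\kappa_0\delta\le\omega_L\ell$. These conditions are met by taking $\ell$ (larger than $b/\omega_L$ in the latter case) and then a small $\delta$. None of the constants defined in this section, apart from $C$ and $\lambda$, depends on $k_u$, $\omega_u$, $\tau$ or $v_{ij}$.

## IV. HOMEOSTASIS BY AGGRESSIVE SYNAPTIC SCALING AND SLOW GROWTH

**Theorem 4.1.** *Let Assumption 1 hold, let $s_i=s$ for all $i$, and let $\tau\ge\tau_0$. Then $\mathcal X$ is forward invariant for (1)–(4) and contains exactly one equilibrium $z^*$.*

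*(a) The equilibrium is locally exponentially stable for every $k_u\ge0$ if*

$$\Gamma\kappa\Big(\frac{2\omega_u}{\omega_L}+\frac4\tau\Big)<1 .\tag{7}$$

*(b) It is globally exponentially stable on $\mathcal X$ for every $k_u\ge0$ if Assumption 2 holds and*

$$\Gamma\kappa\Big(\frac{\omega_u}{\omega_L}+\frac1\tau\Big)\le\Big(\frac{\delta}{9R}\Big)^3 .\tag{8}$$

*(c) Without Assumption 2, suppose that (8) holds and $\omega_u\tau\ge4\kappa R/\ell$. Then, for every $k_u\ge0$, each solution starting from $m=0$, $g=0$, $u=0$ and $0<L\le\min\{\ell/4,\kappa R/\omega_L\}$ keeps $u\ge0$ and converges exponentially to $z^*$.*

*(d) Without Assumption 2, the equilibrium is globally exponentially stable on $\mathcal X$ for every $\omega_u>0$ if*

$$4\Gamma\Big(\frac{k_u}{\omega_m}+\frac{4\kappa}\tau\Big)<1 .\tag{9}$$

*For unequal $s_i$, invariance, uniqueness and (d) remain valid if $k_u/\omega_u$ is sufficiently small.*

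The last sentence recovers [1, Theorem 4.1] on $\mathcal X$. For $k_u>0$ we have $u^*>0$, so (a) and (c) also hold for the equations of [1] without rectification.

To illustrate the theorem we use the parameters of [1], listed in Table I. That paper does not give $s$, so we take $s=1$, as in [5].

| | | | |
|---|---|---|---|
| $n=2$ | $\omega_m=\omega_g=\omega_L=0.1$ | $\omega_u=10^{-5}$ | $\tau=10^5$ |
| $E_{leak}=-50$ | $E_g=20$ | $g_{leak}=0.25$ | $\alpha=\beta=1$ |
| $T=0.5$ | $\eta=0.1$ | $v_f=1$ | $v_b=0.5$ |

TABLE I

These values give $H<5.8$, $\Gamma<580$, $\kappa=5$, $L_T=0.125$ and $\tau_0\le802$.

First, *growth cancels the gain by saturating transport.* Crowding bounds the steady-state sensitivity of dendritic cargo to production by $L/u$. At equilibrium, $u^*=k_ue^*/\omega_u$ and $L^*\le\kappa e^*/\omega_L$. The effective gain therefore satisfies

$$k_u\frac{L^*}{u^*}\le\frac{\kappa\omega_u}{\omega_L},$$

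whatever the value of $k_u$. For Table I, the left side of (7) is below $0.7$. The equilibrium of that example is thus locally exponentially stable at every gain.

Second, *the global small-gain range does not shrink with the leak.* The matrix inequality in the appendix of [1] is a diagonal Lyapunov inequality for a cyclic positive system. It therefore requires

$$k_u\le\sqrt n\,\omega_m\omega_g\omega_u/(sH),$$

which is below $2.5\cdot10^{-8}$ for Table I. At such gains $y^*\le\gamma k_uR/(\omega_u\omega_m)\le0.0625$. Calcium is then below $10^{-15}$, against a target of $0.5$. Condition (9) holds up to $k_u=2\cdot10^{-5}$, for every leak.

Third, *global stability at every gain needs both growth and a restriction on $\phi$.* For $L>L_T$, put $e_0=T-h(0)>0$ and $e_L=T-h(\gamma L)<0$. The chord of $\phi$ between these two errors has height

$$\chi(L)=\frac{e_0\phi(e_L)-e_L\phi(e_0)}{e_0-e_L}$$

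at $e=0$.

**Proposition 1.** *Let Assumption 1 hold, let $n=1$, and suppose that $\chi(L_0)>\omega_LL_0$ for some $L_0>L_T$. Fix any sufficiently large $k_u$. Then, for all sufficiently small $\omega_u$ and $1/\tau$, there is a solution in $\mathcal X$ along which $u$ changes sign at arbitrarily large times. This solution does not converge to $z^*$. If the length is instead frozen at any $L>L_T$, such sign changes occur without the condition on $\chi$.*

For example, Table I with $n=1$ and $T=0.1$ gives $\chi(0.1)>0.3$, while $\omega_LL_0=0.01$. For the parameters supplied by the proposition, oscillations then coexist with the stable equilibrium of (a).

The threshold $\omega_LL_T$ in Assumption 2 cannot be multiplied by any constant larger than one. To see this, take $n=1$, a strictly convex $\phi$, and the function $h$ of Section II with $E_{leak}<0<E_g$ and $0<T<\alpha$. Let $b+\kappa_0e$ be the chord of $\phi$ over $[T-\alpha,T]$, so that $b>0$. As $\beta\to0$, $L_T$ tends to a positive limit $L_T^0$, and $\chi(L)\to b$ for every $L>L_T^0$. Hence Proposition 1 applies for small $\beta$ as soon as $b>\omega_LL_T^0$.

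Condition (8) is conservative, and Table I does not satisfy it. For the sigmoidal law and the other values in that table, Assumption 2 holds when $\eta\ge0.75$, with $b=\frac1{4\eta}-\tanh\frac1{4\eta}$ and $\kappa_0=\frac1{2\eta}$. It fails at $\eta=0.1$. We therefore do not claim global stability at every gain for Table I itself.

## V. CONCLUSIONS

With a common translation rate, a small leak and slow growth, the scaling gain has no local stability limit. Under Assumption 2 and condition (8), it has no global limit on $\mathcal X$ either. Growth keeps the steady-state error positive, so a stronger integrator saturates transport and weakens its own effect. Less conservative global constants, and large gains with unequal translation rates, remain open.

## APPENDIX A: PROOF OF THEOREM 4.1

Let $f$ be the right side of (1), and let $A=\partial f/\partial m$. The argument of [1] uses $A+A^\top\le-2\omega_mI$, which fails already for $n=1$ when $m_0\ne c-m_1$. We do not rely on it. We use instead the classical $\ell_1$ contraction of compartmental systems [10], [11], and the idea of tracking a moving equilibrium [12]. Uniformity in the gain comes from the weighted norm of Part 3 and the trapping region of Part 6.

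We need two standard facts.

- If $A$ is Metzler (its off-diagonal entries are nonnegative) with column sums $-\omega<0$, then $G=-A^{-1}=\int_0^\infty\exp(At)\,dt$ is nonnegative with column sums $1/\omega$. Moreover, $|(\lambda I-A)^{-1}|\le G$ entrywise for $\operatorname{Re}\lambda\ge0$.
- *Fluctuation lemma* [13]. A bounded $C^1$ function on $[0,\infty)$ approaches its upper limit along a sequence $t_j\to\infty$ on which its derivative tends to zero. The same holds for its lower limit.

We write $\mathbf 1_i$ for coordinate vectors. Unequal $s_i$ are allowed in Parts 1–3, except where stated.

### Part 1: invariance and bounds

In $\mathcal X$ we have $y\le2\gamma L$, so $e<0$ forces $L>L_T/2$. Since $\tau\ge\tau_0$, it follows that

$$\dot c\ge-\min\{\omega_m,\omega_g/2\}\,c .$$

On the face $m_i=c$ all inflows to compartment $i$ vanish, so $\dot m_i\le-\omega_mc\le\dot c$. On the face $g_i=2s_ic/\omega_g$ we have $\dot g_i\le-s_ic\le2s_i\dot c/\omega_g$. Where some $m_i$ or $g_i$ vanishes, its derivative is nonnegative. In the coordinates $(m_0,m_i/c,g_i/c,u,\log L)$, the set $\mathcal X$ is a closed box and the field is locally Lipschitz. Nagumo's criterion gives invariance.

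Put $L_+=2\kappa R/\omega_L$. Choose $L_-\in(0,L_+)$ with $\phi(T-h(2\gamma L_-))>\omega_LL_-$. Then $\dot L$ is bounded below by a positive constant whenever $L\le L_-$. The total cargo $N=\sum_{i\ge0}m_i$ satisfies $\dot N=u^+-\omega_mN$. Since $|e|\le R$, solutions exist for all time and

$$|z(t)|\le C\big(1+|z(0)|\exp(-\lambda t)\big)\tag{10}$$

for some $C,\lambda>0$.

If $k_u=0$, then $|u|$, $N$, $y$ and $|L-\phi(T-h(0))/\omega_L|$ satisfy a cascade of stable linear differential inequalities, and all claims follow. From now on let $k_u>0$, and put

$$K=k_u/\omega_u,\qquad p=u/K,\qquad\text{so that}\quad\dot p=\omega_u(e-p).$$

The set

$$\mathcal B=\{z\in\mathcal X:\ |p|\le2R,\ L\le L_+,\ N\le3KR/\omega_m\}$$

is forward invariant, and so is the compact set $\mathcal B'=\mathcal B\cap\{L\ge L_-\}$. By the scalar equations for $p$, $L$ and $N$, every solution enters $\mathcal B'$ within time $C\log(2+|z(0)|)$. In $\mathcal B$,

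$$|\dot p|\le3R\omega_u,\qquad|\dot L|\le3\kappa R/\tau .\tag{11}$$

### Part 2: steady state of transport

Fix $u\ge0$ and $L>0$. For $j\ne i$,

$$\partial F_i/\partial x_j=v_{ji}(1-x_i)+v_{ij}x_i\ge0,$$

and $\sum_iF_i=0$. Hence, on the convex invariant set $\{m_0\ge0,\ 0\le m_i\le c\}$, the matrix $A$ is Metzler with column sums $-\omega_m$. The flow of (1) is therefore an $\ell_1$ contraction and has a unique equilibrium $\bar m(u,L)$. This equilibrium is continuous in $(u,L)$ by uniqueness and local boundedness, and $C^1$ by the implicit function theorem.

Put $\bar M=\sum_{i\ge1}\bar m_i\le L$ and $r=c-\bar m_1$. Mass balance gives

$$\omega_m\bar M=\bar m_0r=\frac{ur}{\omega_m+r}.\tag{12}$$

*Dependence on $u$.* We have $\partial_u\bar m=G\mathbf 1_0\ge0$. Thus $r$ is nonincreasing in $u$, and by (12) so is $\bar M/u$. Therefore

$$|\partial_u\bar m|_1=1/\omega_m,\qquad0\le\partial_u\bar M\le\bar M/u\le L/u\quad(u>0).\tag{13}$$

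*Dependence on $L$.* Let $\hat m=(0,\bar m_1,\dots,\bar m_n)$. Multiply $c,m_1,\dots,m_n$ by a common factor, which leaves $F$ unchanged, and differentiate $f$ with respect to that factor. This gives

$$A\hat m+c\,\partial_cf=\omega_m\bar M(\mathbf 1_1-\mathbf 1_0)-\omega_m\hat m .$$

The right side has $\ell_1$ norm at most $3\omega_m\bar M$. Since $A\,\partial_c\bar m=-\partial_cf$, we obtain $|c\,\partial_c\bar m-\hat m|_1\le3\bar M$. Hence

$$|\partial_L\bar m|_1\le4\bar M/L\le4 .\tag{14}$$

*Monotonicity in $L$.* Suppose that $c'>c$ but $\bar M'<\bar M$, for the same $u$. The steady occupancies satisfy $F(x)+\omega_m\bar M\mathbf 1_1=\omega_mcx$, and likewise with primes. Let $B$ be the average Jacobian of $F$ on the segment from $x'$ to $x$. It is Metzler with zero column sums. Subtracting the two equations gives

$$(\omega_mcI-B)(x-x')=\omega_m(\bar M-\bar M')\mathbf 1_1+\omega_m(c'-c)x'\ge0 .$$

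Thus $x\ge x'$, and $r'=c'(1-x_1')\ge r$. By (12), $\bar M'\ge\bar M$, a contradiction. So $\bar M$ is nondecreasing in $L$.

*The equilibrium.* Define the steady output and the steady error by

$$Y=\frac1{n\omega_g}\sum_{i\ge1}s_i\,\bar m_i(Kp^+,L),\qquad E(p,L)=T-h(Y).$$

Then $T-h(\gamma L)\le E\le R$. Closed-loop equilibria correspond to positive solutions of

$$e=E\big(e,\phi(e)/\omega_L\big).\tag{15}$$

The right side tends to $T-h(0)>0$ as $e\downarrow0$, so a solution $e^*\in(0,R]$ exists. If all $s_i=s$, then $Y=\gamma\bar M$. In that case $E$ is nonincreasing in both arguments, and $e^*$ is unique.

### Part 3: tracking the steady state

Along a solution put $\psi=m-\bar m(u^+,L)$, and write $\psi_d$ for its dendritic part. Derivatives below are taken almost everywhere. Using

$$m_0(c-m_1)-\bar m_0r=r\psi_0-m_0\psi_1,$$

we find

$$
\begin{aligned}
\dot\psi_0&=-(\omega_m+r)\psi_0+m_0\psi_1-\dot{\bar m}_0,\\
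\dot\psi_d&=(r\psi_0-m_0\psi_1)\mathbf 1_1+(B/c-\omega_mI)\psi_d-\dot{\bar m}_d,
\end{aligned}
$$

where $B(t)$ is again an average Jacobian of $F$. For $0<\theta\le1$, the function $W=\theta|\psi_0|+|\psi_d|_1$ therefore satisfies

$$\dot W\le-\omega_mW+(1-\theta)r|\psi_0|+\theta|\dot{\bar m}_0|+|\dot{\bar m}_d|_1 .$$

We use two choices of constants.

- **(I)** At all times: $\theta=1$, $a=\omega_m$, $\sigma=1/\omega_m$.
- **(II)** While $L\le L_+$ and $p\ge\delta/2$: $\theta=\min\{1,4\omega_mL_+/(K\delta)\}$, $a=\omega_m/2$, $\sigma=6L_+/(K\delta)$.

In case (II) with $\theta<1$, equation (12) gives $r/(\omega_m+r)\le\theta/2$, and hence $(1-\theta)r\le\theta\omega_m/2$. In both cases, (13) gives $\theta\,\partial_u\bar m_0+\partial_u\bar M\le\sigma$. Put $\xi=\sigma|\dot u|+4|\dot L|$. Then (14) and (2) yield $|\dot Y|\le\gamma\xi$ and

$$\dot W\le-aW+\xi,\qquad\frac d{dt}|y-Y|\le-\omega_g|y-Y|+\gamma\omega_gW+\gamma\xi .\tag{16}$$

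Write $d=e-E(p,L)$, so that $|d|\le H|y-Y|$. Put $\Gamma_a=H\gamma(1/a+1/\omega_g)$. This equals $\Gamma$ in case (I) and is at most $2\Gamma$ in case (II).

### Part 4: a convergence criterion

Until Part 7, all $s_i$ are equal. We show that a solution converges to $z^*$ if (I) or (II) applies at all large times and

$$4\Gamma_a(\sigma k_u+4\kappa/\tau)<1 .\tag{17}$$

Redefine $\phi$ outside $[-R,R]$ by its tangent lines, which does not change the dynamics. Put $w=\phi^{-1}(\omega_LL)$ and regard $E$ as a function of $(p,w)$. Then $\dot w$ equals $e-w$ times a factor that lies between two positive constants. Moreover, $|\dot L|\le\kappa|e-w|/\tau$ and $|\dot u|=k_u|e-p|$.

Let $D=\limsup|d|$. Denote the upper and lower limits of $p$ by $p^\infty$ and $p_\infty$, and similarly for $w$. The fluctuation lemma and the monotonicity of $E$ give

$$p^\infty\le E(p^\infty,w_\infty)+D,\qquad w_\infty\ge E(p^\infty,w_\infty)-D .$$

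Subtracting, and then exchanging the roles of $p$ and $w$, we obtain

$$p^\infty-w_\infty\le2D,\qquad w^\infty-p_\infty\le2D .\tag{18}$$

Fix $D'>D$. At all large times, $|d|<D'$ and $|p-w|<2D'$. If $E-p\ge3D'$ at such a time, then $e-p>2D'$ and $e>w$. Both $p$ and $w$ then increase, so $E-p$ decreases at rate at least $2D'\omega_u$. Consequently $E-p\le3D'$ eventually. The same argument applies with reversed signs, and with $p$ and $w$ exchanged. Hence

$$\limsup|e-p|\le4D,\qquad\limsup|e-w|\le4D .\tag{19}$$

By (16) and (19),

$$D\le\Gamma_a\limsup\xi\le4\Gamma_a(\sigma k_u+4\kappa/\tau)\,D .$$

So (17) forces $D=0$. By (18) and (19), the functions $p$, $w$ and $e$ converge to a common limit. This limit is positive because $L\ge L_-$ eventually, and it solves (15). Finally, $\xi\to0$ gives $W\to0$. Thus $m$, and then $g$, converge to their equilibrium values.

### Part 5: exponential stability, and proof of (a) and (d)

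Since $u^*=Ke^*>0$, the vector field is $C^1$ near $z^*$. Suppose that its linearization has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ and eigenvector $(\tilde m,\tilde g,\tilde u,\tilde L)$. With $\tilde e=-h'(y^*)\tilde y$, we have

$$\tilde u=\frac{k_u\tilde e}{\lambda+\omega_u},\qquad\tilde L=\frac{\phi'(e^*)\tilde e}{\tau\lambda+\omega_L}.$$

If $\tilde e=0$, the whole eigenvector vanishes, because $A$ is Hurwitz. So normalize $\tilde e=1$. Then $\tilde u$ and $\tilde L$ have nonnegative real parts, with $|\lambda\tilde u|\le k_u$ and $|\lambda\tilde L|\le\kappa/\tau$.

Put

$$\mu=\tilde u\,\partial_u\bar m+\tilde L\,\partial_L\bar m,\qquad \tilde Y=\frac1{n\omega_g}\sum_{i\ge1}s_i\mu_i .$$

The linearized equations become

$$(\lambda I-A)(\tilde m-\mu)=-\lambda\mu,\qquad(\lambda+\omega_g)(\tilde y-\tilde Y)=\frac1n\sum_{i\ge1}s_i(\tilde m_i-\mu_i)-\lambda\tilde Y .$$

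The dendritic entries of column $0$ of $G$ sum to $\partial_u\bar M$. Those of every other column sum to at most $1/\omega_m$. Since $\partial_u\bar m_0\le1/\omega_m$, the dendritic entries of $G\,\partial_u\bar m$ sum to at most $2\partial_u\bar M/\omega_m$. With $\zeta=2k_u\partial_u\bar M+4\kappa/\tau$, this and (14) give

$$\sum_{i\ge1}|\tilde m_i-\mu_i|\le\zeta/\omega_m,\qquad|\lambda\tilde Y|\le\gamma\zeta .$$

Hence $H|\tilde y-\tilde Y|\le\Gamma\zeta$, and

$$1=\operatorname{Re}\tilde e\le-h'(y^*)\operatorname{Re}\tilde Y+\Gamma\zeta .\tag{20}$$

By Part 2, $\operatorname{Re}\tilde Y\ge0$. So the linearization is Hurwitz whenever $\Gamma\zeta<1$. By (13),

$$k_u\partial_u\bar M\le\min\Big\{\frac{k_u}{\omega_m},\ \frac{k_uL^*}{u^*}\Big\}\le\min\Big\{\frac{k_u}{\omega_m},\ \frac{\kappa\omega_u}{\omega_L}\Big\}.$$

Thus each of (7) and (9) gives local exponential stability. So does (8), which implies (7) because $6\delta\le R$. This proves (a).

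Next, local exponential stability and convergence of all solutions together imply global exponential stability on $\mathcal X$. By compactness and continuous dependence, solutions starting in $\mathcal B'$ satisfy a uniform bound $|z(t)-z^*|\le C\exp(-\lambda t)$ with $\lambda>0$. Decrease $\lambda$ until the entry time $t_0$ of Part 1 satisfies $\exp(\lambda t_0)\le2+|z(0)|$. Together with (10), this gives

$$|z(t)-z^*|\le C(2+|z(0)|)\exp(-\lambda t)\qquad\text{on }\mathcal X.$$

Outside a neighborhood of $z^*$, the factor $2+|z(0)|$ is bounded by a multiple of $|z(0)-z^*|$. Inside it, the local estimate applies.

Since (9) is exactly (17) in case (I), statement (d) follows.

### Part 6: arbitrary gains, and proof of (b) and (c)

Assume (8). Put $\rho=R/\delta\ge6$ and $t_\delta=1/(6\rho\omega_u)$. Call a time $t$ *late* if the solution has been in $\mathcal B$ since $t-t_\delta$.

*Step 1: at a late time, $p\ge\delta$ implies $|d|<\delta$.* By (11), $p\ge\delta/2$ on $[t-t_\delta,t]$, so case (II) applies on that interval. At its left end, $|y-Y|\le2\gamma L_+$ and

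$$W\le\theta\cdot\frac{3KR}{\omega_m}+L_+\le W_0:=(12\rho+1)L_+ .$$

Throughout the interval,

$$\xi\le\xi_0:=18\rho L_+\omega_u+12\kappa R/\tau .$$

The gain has cancelled from both bounds. We integrate (16), using $\exp(-x)\le1/x$ and

$$\int_0^{t_\delta}\omega_g\exp\big(-\omega_g(t_\delta-t')-at'\big)\,dt'\le\exp(-\omega_gt_\delta/2)+\exp(-at_\delta/2).$$

The result is

$$|d(t)|\le2\Gamma\Big(\frac{2L_++2W_0}{t_\delta}+\xi_0\Big)\le\Gamma\kappa R\Big(604\rho^2\frac{\omega_u}{\omega_L}+\frac{24}\tau\Big)\le\frac{604}{729}\,\delta .$$

*Step 2: a trapping region.* Let

$$L_\sharp=\sup\{L:E(\delta,L)\ge2\delta\},\qquad\mathcal S=\{p\ge\delta,\ L\le L_\sharp\}.$$

By (6), $E(\delta,\ell)\ge6\delta$, so $L_\sharp\in[\ell,\infty]$. Consider the boundary of $\mathcal S$ at a late time.

- On $p=\delta$, we have $E\ge2\delta$. Step 1 gives $e>\delta$, so $\dot p>0$.
- On $L=L_\sharp<\infty$, we have $E\le E(\delta,L_\sharp)=2\delta$, so $e<3\delta$. Then $\phi(e)<\omega_L\ell\le\omega_LL_\sharp$, so $\dot L<0$.

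A solution that is in $\mathcal S$ at a late time therefore remains there, and case (II) applies from then on. Moreover,

$$4\Gamma_a\Big(\sigma k_u+\frac{4\kappa}\tau\Big)\le8\Gamma\kappa\Big(\frac{12\rho\omega_u}{\omega_L}+\frac4\tau\Big)\le\frac{96\rho}{729\rho^3}<1 .$$

By Part 4, this solution converges to $z^*$.

*Step 3: under Assumption 2, every solution is trapped.* From $\dot y\le\omega_g(\gamma L-y)$ and (11),

$$H\limsup(y-\gamma L)\le3\Gamma\kappa R/\tau<\delta .$$

By (6), at all large times $L\le\ell$ implies $e\ge5\delta$.

Define $q$ by $\tau\dot q=\omega_L(e-q)$, with $b+\kappa_0q(0)=\omega_LL(0)$. Assumption 2 and scalar comparison give $\omega_LL\le b+\kappa_0q$ at all times. Thus, at large times,

$$q\le4\delta\ \Longrightarrow\ L\le\ell\ \Longrightarrow\ \tau\dot q\ge\omega_L\delta .$$

Hence $\liminf q\ge4\delta$.

Now $p-q$ is the derivative of the bounded function $\tau q/\omega_L-p/\omega_u$. Its time average tends to zero, so $\limsup p\ge4\delta$. By the fluctuation lemma, there is a late time at which $p>3\delta$ and $e>3\delta$. At that time Step 1 gives

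$$E(\delta,L)\ge E(p,L)>2\delta,$$

so the solution is in $\mathcal S$. Step 2 and Part 5 prove (b).

*Step 4: growth from an empty dendrite.* The initial state in (c) lies in $\mathcal B$. Since $\dot L\le\kappa R/\tau$, we have $L\le\ell/2$ on $[0,1/\omega_u]$. On this interval $y\le\gamma\ell$, so $e\ge6\delta$ and

$$p(t)\ge6\delta\big(1-\exp(-\omega_ut)\big).$$

At the late time $1/\omega_u$, the solution is therefore in $\mathcal S$, and $u$ is nonnegative before and after that time. Step 2 and local exponential stability prove (c).

### Part 7: unequal translation rates

Suppose that (9) holds and that

$$\frac{H\gamma K}{\omega_m}\Big(1+\frac{8\kappa R}{\omega_LL_-}\Big)\le\frac12 .$$

By (13), (14) and $\bar M\le u^+/\omega_m$, the map $E(p,w)$ is $\frac12$-Lipschitz in the maximum norm on $\{|p|\le2R,\ L\ge L_-\}$. Every equilibrium lies in this set, so the solution of (15) is unique. This step does not use (9).

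Let $\Delta=\limsup e-\liminf e$. All limit points of $p$ and $w$ lie in $[\liminf e,\limsup e]$. Hence $\Delta\le\Delta/2+2D$, that is, $\Delta\le4D$. This gives (19) without monotonicity. As in Part 4, $D=0$. Then $\Delta=0$, and the solution converges.

In Part 5, the bounds $|\tilde u|\le K$ and $|\tilde L|\le\kappa/\omega_L$ now give $H|\tilde Y|\le1/2$. Condition (9) gives $\Gamma\zeta<1/2$. So (20) is again impossible, and the rest of Part 5 applies unchanged. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

Choose $L_1\in(L_T,L_0)$ such that $\chi(L)>\omega_LL$ on $[L_1,L_0]$. Since $\chi\le\kappa R$, we have $L_0<L_+$. Consider the nonempty compact set

$$\Sigma=\{z\in\mathcal X:\ u=0,\ N\le1,\ y\le\gamma L_T/2,\ L_1\le L\le L_+\}.$$

### Part 1: one cycle without leak or growth

First set $\omega_u=1/\tau=0$. Then $L$ is constant, and $U=u/k_u$ satisfies $\dot U=e$. Fix $0<\varepsilon<\frac12\min\{e_0,|e_{L_1}|\}$. The constants below may depend on $\varepsilon$, but not on $k_u$ or on the starting point in $\Sigma$.

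Since $\dot y$ is bounded, $e$ exceeds a positive constant on a fixed interval $[0,t_1]$. Therefore $N(t_1)\ge k_u/C$.

The free space $r=L-m_1$ satisfies

$$\dot r\le-(N-L_+)r+\omega_mL_+,\qquad\frac d{dt}(\gamma L-y)=-\omega_g(\gamma L-y)+sr .$$

So there are constants $N_\varepsilon$ and $t_2>t_1$ such that, for large $k_u$, we have $|e-e_L|\le\varepsilon$ on $[t_2,t_3)$. Here $t_3$ is the first time after $t_1$ at which $N=N_\varepsilon$. Since $\dot N\ge-\omega_mN$, we have $t_3\ge\omega_m^{-1}\log k_u-C$.

On $[t_2,t_3)$ we have $\dot U\le e_{L_1}/2<0$. Thus $U$ becomes negative within a bounded time, at which $N\le Ck_u$. Afterwards $\dot N=-\omega_mN$. It follows that $t_3=\omega_m^{-1}\log k_u+O(1)$, and that $-U(t_3)$ is of order $\log k_u$.

After $t_3$, and while $U\le0$, both $N$ and $y$ decay exponentially from bounded values. After a further bounded time we have

$$N\le1/2,\qquad y\le\gamma L_T/4,\qquad|e-e_0|\le\varepsilon .$$

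For large $k_u$, the function $U$ is still negative at that time, because $|\dot U|\le R$. It then rises to zero at a time $t_4$ of order $\log k_u$, with $\dot U(t_4)\ge e_0/2$. The solution has returned to $\Sigma$.

Outside a subset of $[0,t_4]$ of bounded measure, $e$ is within $\varepsilon$ of $e_0$ or $e_L$. There $\phi(e)$ differs from its chord by at most $2\kappa\varepsilon$. Since $\int_0^{t_4}e\,dt=0$,

$$\frac1{t_4}\int_0^{t_4}\phi(e)\,dt\ge\chi(L)-2\kappa\varepsilon-\frac{C}{\log k_u}.$$

Choose $\varepsilon$ small and then $k_u$ large. The right side then exceeds $\omega_LL$ by a uniform positive margin for $L\in[L_1,L_0]$.

### Part 2: persistence of the cycle

Fix such a $k_u$, and take $\omega_u$ and $1/\tau$ small and positive. The return in Part 1 is transversal, its time is bounded, and $\Sigma$ is compact. By continuous dependence, along every solution from $\Sigma$ the function $u$ takes both signs and returns to zero at a time near $t_4$, with $N<1$ and $y<\gamma L_T/2$.

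Over this excursion, $L$ changes by

$$\frac1\tau\int\big(\phi(e)-\omega_LL\big)\,dt .$$

This change is positive if $L(0)\in[L_1,L_0]$. In every case its modulus is less than $L_0-L_1$ once $\tau$ is large. Since the bound $L\le L_+$ is preserved, the solution returns to $\Sigma$. Iterating gives sign changes of $u$ at arbitrarily large times. As $u^*>0$, the solution does not converge to $z^*$.

For a frozen length, the same construction applies with $L_1=L_+=L$, and no estimate on the mean of $\phi(e)$ is needed. ∎
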